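# A Sharp Horizon Threshold for the Global Solution of Distributed Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensitivity-based fixed-point schemes for distributed optimal control are known to converge for short prediction horizons. This article determines which horizon restriction is intrinsic when the global optimum is sought. It considers an arbitrary family of nonlinear input-affine networks with box-constrained controls, uniformly bounded $C^2$ data, and a bounded operating region, together with the networks obtained by joining its members through additional quadratic cost couplings. A single critical horizon separates two regimes. Below it, and for sufficiently weak additional couplings, a sensitivity-based iteration with damped controls converges from every initial control to the global optimum. It uses one communication step per iteration, requires no convexity, and has a linear rate independent of the number $N$ of agents. If longer horizons are admitted, then however weak the additional couplings are, approximating the optimal cost per agent to some fixed accuracy is NP-hard, and every distributed algorithm needs $\Omega(\log N)$ communication steps to reach this accuracy. The critical horizon is computed exactly for two examples.**

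***Index Terms*—Computational complexity, distributed optimal control, global optimization, multi-agent systems, nonlinear systems.**

## I. Introduction

Cooperative distributed model predictive control (DMPC) requires a network of agents to solve a common optimal control problem (OCP) by exchanging data with their neighbors. Sensitivity-based methods do so with one exchange per iteration. Pierer von Esch, Völz, and Graichen [1] combine this approach with a fixed-point iteration and obtain convergence to the first-order optimality conditions for sufficiently short horizons. They point out that this restriction conflicts with closed-loop stability, and they observe that the usable horizon grows with damping and shrinks with the norm of the adjacency matrix. A horizon bound also appears in the DMPC results [2], [3]. This raises the question of how far the horizon can be extended, by damping or by any other algorithm.

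Existing results do not settle this question. For nonconvex programs, coupling restrictions can be removed if local convergence [4] or convergence to stationary points [5] is sufficient. Global optimality of gradient methods is known under structural conditions on the policy class [6] and for nondegenerate diffusions [7]. Bounds on the spatial influence of the data are available for linear-quadratic problems [8] and for the zero solution of certain nonlinear problems [9].

This article identifies a *critical horizon* $T_c$, defined by the loss of uniqueness of the optimal control. The setting is any family of networks of the form (1)–(3) with uniformly bounded data, enlarged by weak quadratic cost couplings, which are called links. The couplings within the family need not be weak.

- Below $T_c$, uniqueness alone implies a global error bound. As a result, the scheme of [1], with damping applied to the controls, finds the global optimum at a rate independent of the network size.
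- Above $T_c$, arbitrarily weak links produce problems that cannot be approximated in a bounded number of communication steps. Unless P = NP, they cannot be approximated in polynomial time by a central computer either.

In this worst-case sense, there is no interval of horizons on which the simple iteration fails and a more elaborate method succeeds.

Several earlier ideas enter the proofs. The relation between unique optimal controls and the absence of shocks in the Hamilton–Jacobi equation is classical [10], [11], and Lemma 1 is a variant of it. The lower bounds use a long-code test for vector-valued functions, as in [12], and the indistinguishability argument of [13]. The form of the result is modeled on the computational transition of the hard-core model [14], [15]. The new steps are the passage from uniqueness to estimates that are uniform in the network size, and the construction of hard problems from *any* instance with two optimal controls.

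Section II defines the problem class and the critical horizon. Section III analyzes both regimes and draws a consequence for DMPC. Two examples follow in Section IV, and Section V concludes.

The Euclidean norm is denoted by $|\cdot|$. The norm and inner product of $L_2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a matrix, $\|S\|_\infty:=\max_i\sum_j|s_{ij}|$. For a function, $|\phi|_{C^2}$ is the supremum of the norms of $\phi$ and its first two derivatives. Variables without an agent index are stacked over all agents.

## II. Problem Statement

A *network* consists of an undirected graph with vertices $\mathcal V=\{1,\dots,N\}$ and neighborhoods $\mathcal N_i$, together with the dynamics

$$\dot x_i=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j)=:f_i(x_i,u_i,x_{\mathcal N_i}),\quad x_i(0)=x_{i,0} \tag{1}$$

for $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the costs

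$$J(u):=\sum_{i\in\mathcal V}\Big(V_i(x_i(T))+\int_0^T l_i(x_i,u_i,x_{\mathcal N_i})\,\mathrm dt\Big), \tag{2}$$

$$l_i:=l_{ii}(x_i)+\tfrac12(u_i-u_{i,\rm ref})^\top R_i(u_i-u_{i,\rm ref})+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j). \tag{3}$$

A measurable control is *feasible* if $u_i(t)\in[u_i^-,u_i^+]$ for all $i$ and $t$. The OCP is to minimize $J$ over the feasible controls, and $J^*$ is its optimal value. Throughout, optimal means globally optimal.

Fix a bounded open operating region $\mathcal X\subset\mathbb R^n$. A pair $(x_0,T)$ is *admissible* for a network if every feasible control keeps all $x_i(t)$ in $\mathcal X$ on $[0,T]$. A network with an admissible pair is an *instance*. Along any feasible trajectory of an instance, the pairs $(x(t),T-t)$ are again admissible.

*Assumption 1:* $\mathcal F$ is a family of networks with $C^2$ data and diagonal $R_i$. There is an $L\ge1$ such that every agent of every network satisfies $L^{-1}I\preceq R_i\preceq LI$, $|u_i^\pm|\le L$, $|u_{i,\rm ref}|\le L$, and

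$$|f_{ii}|_{C^2}+|B_i|_{C^2}+|l_{ii}|_{C^2}+|V_i|_{C^2}+\sum_{j\in\mathcal N_i}\big(|f_{ij}|_{C^2}+|f_{ji}|_{C^2}+|l_{ij}|_{C^2}+|l_{ji}|_{C^2}\big)\le L .$$

An instance only involves the values of the data on $\mathcal X$, so unbounded functions may be cut off smoothly outside $\mathcal X$. Assumption 1 thus covers any fixed $C^2$ agent model on graphs of bounded degree, including the Duffing networks of [1].

*Definition 1:* For $\sigma>0$, the class $\mathcal F_\sigma$ consists of all finite disjoint unions of copies of networks from $\mathcal F$, with the additional running cost

$$\tfrac12\sum_{i,j}s_{ij}\,x_i^\top x_j,\qquad S=S^\top,\quad \|S\|_\infty<\sigma . \tag{4}$$

The terms in (4) are called *links*. Agents $i\ne j$ with $s_{ij}\neq0$ become neighbors.

The links are absorbed in $l_{ii}$ and $l_{ij}$, using a fixed cutoff outside $\mathcal X$. Hence $\mathcal F_\sigma$ contains $\mathcal F$ and satisfies Assumption 1 with a larger constant.

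*Definition 2:* Let $T^*(\sigma)$ be the supremum of all $\bar T$ such that every instance of $\mathcal F_\sigma$ with $T\le\bar T$ has exactly one optimal control. The *critical horizon* of $\mathcal F$ is

$$T_c:=\lim_{\sigma\downarrow0}T^*(\sigma). \tag{5}$$

The function $T^*$ is nonincreasing, and it is positive by (A2) in Appendix A. Therefore, $T_c\in(0,\infty]$ is well defined.

## III. Distributed Sensitivity-Based Solution

This section states the algorithm, proves its global convergence below the critical horizon, and then derives the lower bounds. The elementary facts (A1)–(A4) used along the way are collected in Appendix A.

### A. Sensitivity-Based Algorithm With Damped Controls

Let $H(x,u,\lambda):=\sum_i(l_i+\lambda_i^\top f_i)$ be the central Hamiltonian, let $V:=\sum_iV_i$, and let $B$ and $R$ be the block-diagonal matrices formed by $B_i$ and $R_i$. For a feasible $u$, denote by $x[u]$ and $\lambda[u]$ the solution of

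$$\dot x=\partial_\lambda H,\quad x(0)=x_0,\qquad \dot\lambda=-\partial_xH,\quad\lambda(T)=\partial_xV(x(T)). \tag{6}$$

The gradient of the cost is $\nabla J(u)=R(u-u_{\rm ref})+B(x[u])^\top\lambda[u]$.

The Hamiltonian is minimized over the box by $h(x,\lambda)$, where $h_i(x_i,\lambda_i)$ is the projection of $u_{i,\rm ref}-R_i^{-1}B_i(x_i)^\top\lambda_i$ onto $[u_i^-,u_i^+]$. For all $v$ in the box,

$$\big(R(h-u_{\rm ref})+B(x)^\top\lambda\big)^\top(v-h)\ge0 . \tag{7}$$

The fixed-point residual is $d[u]:=h(x[u],\lambda[u])-u$, and $u$ is an *extremal* if $d[u]=0$. Optimal controls are extremals by the minimum principle.

As in [1], the sensitivity of neighbor $j$ with respect to agent $i$ is

$$g_{ji}^{k}:=\partial_{x_i}l_{ji}(x_j^k,x_i^k)+\partial_{x_i}f_{ji}(x_j^k,x_i^k)^\top\lambda_j^k .$$

---

**Algorithm 1:** Sensitivity-based iteration for agent $i$.

Choose $\eta\in(0,1]$ and a feasible $u_i^1$. Send $x_i^0\equiv x_{i,0}$ and $\lambda_i^0\equiv\partial_{x_i}V_i(x_{i,0})$ to $\mathcal N_i$. For $k=1,2,\dots$:

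1. Integrate $\dot x_i^k=f_i(x_i^k,u_i^k,x_{\mathcal N_i}^{k-1})$ forward from $x_i^k(0)=x_{i,0}$.
2. Integrate $-\dot\lambda_i^k=\partial_{x_i}l_i+(\partial_{x_i}f_i)^\top\lambda_i^k+\sum_{j\in\mathcal N_i}g_{ji}^{k-1}$ backward from $\lambda_i^k(T)=\partial_{x_i}V_i(x_i^k(T))$, with the derivatives evaluated at $(x_i^k,u_i^k,x_{\mathcal N_i}^{k-1})$.
3. Set $u_i^{k+1}=(1-\eta)u_i^k+\eta\,h_i(x_i^k,\lambda_i^k)$.
4. Send $(x_i^k,\lambda_i^k)$ to $\mathcal N_i$.

---

Each iteration consists of two local integrations and one communication step. Compared with the scheme of [1] with one inner iteration, the control is kept as an iterate and is damped in place of the states and adjoint states. This type of damping is classical for the method of successive approximations [16].

### B. Global Optimality of the Fixed Points

Inserting $u=h(x,\lambda)$ into (6) gives an autonomous system that is locally Lipschitz and has linear growth. Let $X(\tau,\xi)$ be the state obtained by integrating it backward for a time $\tau$ from $(\xi,\partial_xV(\xi))$. The extremals for $(x_0,T)$ correspond to the solutions $\xi$ of $X(T,\xi)=x_0$. In particular, an extremal is determined by its terminal state.

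*Lemma 1:* Under Assumption 1, every extremal of an instance of $\mathcal F_\sigma$ with $T<T^*(\sigma)$ is optimal.

*Proof:* Fix the network, and let $\Omega$ be the set of admissible pairs $(y,\tau)$ with $0<\tau<T^*(\sigma)$. This set is open by (A3). Let $\xi^*(y,\tau)$ be the terminal state of the unique optimal trajectory.

The map $\xi^*$ is continuous. To see this, let $(y_k,\tau_k)\to(y,\tau)$ in $\Omega$, and let $\xi$ be an accumulation point of the bounded sequence $\xi^*(y_k,\tau_k)$. Then $X(\tau,\xi)=y$. The cost of an extremal depends continuously on $(\tau,\xi)$, and the optimal value is upper semicontinuous as an infimum of continuous functions. The extremal ending in $\xi$ is therefore optimal, and $\xi=\xi^*(y,\tau)$.

The map $\Psi(y,\tau):=(\xi^*(y,\tau),\tau)$ is also injective, since $X(\tau,\xi^*(y,\tau))=y$. By invariance of domain, $\Psi(\Omega)$ is open.

Now let $\xi$ be the terminal state of any extremal of the instance. Its tails satisfy $(X(\tau,\xi),\tau)\in\Omega$ for $0<\tau\le T$. The set

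$$\{\tau\in(0,T]:\xi^*(X(\tau,\xi),\tau)=\xi\}=\{\tau\in(0,T]:(\xi,\tau)\in\Psi(\Omega)\}$$

is closed in $(0,T]$ by its first description and open by its second. It contains all small $\tau$, for which the OCP is convex by (A2). Hence it contains $T$. ∎

The next theorem makes this statement quantitative. In Theorems 1 and 2, the symbols $C$ and $c$ denote positive constants that depend only on $L,n,m,\mathcal X,\sigma,\sigma'$, and $\bar T$. They do not depend on the network or its size, and may change from line to line.

*Theorem 1:* Let Assumption 1 hold, let $0<\sigma<\sigma'$, and let $\bar T<T^*(\sigma')$. For every instance of $\mathcal F_\sigma$ with $T\le\bar T$, the optimal control $u^*$ and every feasible $u$ satisfy

$$J(u)-J^*\ge c\,\|u-u^*\|^2, \tag{8}$$

$$\|u-u^*\|\le C\,\|d[u]\| . \tag{9}$$

*Proof:* The proof has three steps.

*Step 1: Quadratic growth.* Take two copies of the instance, with states $x$ and $x'$, and add the running cost $-\frac s2|x-x'|^2$ with $s:=(\sigma'-\sigma)/2$. This raises $\|S\|_\infty$ by at most $2s$, so the result is an instance of $\mathcal F_{\sigma'}$. The gradient of the added term vanishes for $x=x'$. Thus $(u^*,u^*)$ is an extremal, and it is optimal by Lemma 1. Comparison with $(u,u^*)$ gives

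$$J(u)-J^*\ge\tfrac s2\|y\|^2,\qquad y:=x[u]-x[u^*]. \tag{10}$$

Write $x=x[u]$, $x^*=x[u^*]$, $\lambda^*=\lambda[u^*]$, and $v=u-u^*$. Integration by parts yields

$$\begin{aligned}J(u)-J^*={}&V(x(T))-V(x^*(T))-\lambda^*(T)^\top y(T)\\&+\int_0^T H(x,u,\lambda^*)-H(x^*,u^*,\lambda^*)-\partial_xH(x^*,u^*,\lambda^*)^\top y\,\mathrm dt .\end{aligned}$$

By (7), $H(x^*,u,\lambda^*)-H(x^*,u^*,\lambda^*)\ge|v|^2/(2L)$. By (A1), the rest of the integrand is at least $-C|y|(|y|+|v|)$. The terminal terms are at least $-C|y(T)|^2$, where

$$|y(T)|^2\le2\|y\|\|\dot y\|\le C\|y\|(\|y\|+\|v\|).$$

Young's inequality now gives $J(u)-J^*\ge\|v\|^2/(4L)-C\|y\|^2$. Together with (10), this proves (8).

*Step 2: Lipschitz continuity of the optimal adjoint state.* For an admissible pair $(z,\tau)$ with $\tau\le\bar T$, let $p(z,\tau)$ be the initial value of the optimal adjoint state, with $p(z,0):=\partial_xV(z)$. Let $u$ and $u'$ be optimal for $(z,\tau)$ and $(z',\tau)$. Adding (8) for both problems, as is usual in perturbation analysis, gives

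$$\begin{aligned}2c\|u'-u\|^2&\le\big[J(u';z)-J(u;z)\big]-\big[J(u';z')-J(u;z')\big]\\&\le C|z-z'|\,\|u'-u\| .\end{aligned}$$

The last inequality follows by integrating $\nabla J(\cdot\,;z)-\nabla J(\cdot\,;z')$ from $u$ to $u'$ and using (A2). A second application of (A2) shows that

$$|p(z,\tau)-p(z',\tau)|\le C|z-z'| . \tag{11}$$

*Step 3: Error bound.* Let $u$ be feasible, write $(x,\lambda,d)=(x[u],\lambda[u],d[u])$, and set

$$\mu(t):=\lambda(t)-p(x(t),T-t),$$

so that $\mu(T)=0$. Fix $t<t'\le T$, and let $(\bar x,\bar u,\bar\lambda)$ be the optimal solution on $[t,T]$ starting at $x(t)$. The difference $\Delta:=(x-\bar x,\lambda-\bar\lambda)$ has the initial value $\Delta(t)=(0,\mu(t))$. Since

$$u-\bar u=h(x,\lambda)-h(\bar x,\bar\lambda)-d, \tag{12}$$

(A1) gives $|\dot\Delta|\le C(|\Delta|+|d|)$. By Gronwall's inequality,

$$\sup_{[t,T]}|\Delta|\le C(|\mu(t)|+\|d\|),\qquad|\Delta(t')-\Delta(t)|\le C(t'-t)|\mu(t)|+C\|d\| . \tag{13}$$

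The principle of optimality implies $\bar\lambda(t')=p(\bar x(t'),T-t')$, and therefore

$$\mu(t')=\lambda(t')-\bar\lambda(t')+p(\bar x(t'),T-t')-p(x(t'),T-t').$$

With (11) and (13), it follows that

$$|\mu(t')-\mu(t)|\le C|\Delta(t')-\Delta(t)|\le C_1(t'-t)|\mu(t)|+C\|d\| .$$

Thus $|\mu(t)|\le2|\mu(t')|+C\|d\|$ whenever $t'-t\le1/(2C_1)$. At most $\lceil2C_1\bar T\rceil$ such steps lead from $T$ to $0$, so $|\mu(0)|\le C\|d\|$. For $t=0$, one has $\bar u=u^*$, and (12) and (13) yield (9). ∎

### C. Convergence Below the Critical Horizon

*Theorem 2:* Under the hypotheses of Theorem 1, there are $\bar\eta,c,C>0$ with the following property. For every $\eta\in(0,\bar\eta]$, every instance of $\mathcal F_\sigma$ with $T\le\bar T$, and every feasible $u^1$, the iterates of Algorithm 1 are feasible and satisfy

$$\frac1N\Big(J(u^k)-J^*+\|u^k-u^*\|^2\Big)\le C(1-c\eta)^{k-1}. \tag{14}$$

*Proof:* Feasibility follows from the convexity of the box. Let $e_k$ be the distance between $(x^k,\lambda^k)$ and $(x[u^k],\lambda[u^k])$ in the norm of (A4), and define

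$$\gamma^k:=R(u^k-u_{\rm ref})+B(x^k)^\top\lambda^k,\qquad d^k:=h(x^k,\lambda^k)-u^k,\qquad G_k:=-\langle\gamma^k,d^k\rangle .$$

Then $u^{k+1}=u^k+\eta d^k$. By (A1) and (7),

$$\|\gamma^k-\nabla J(u^k)\|+\|d^k-d[u^k]\|\le Ce_k, \tag{15}$$

$$\langle\gamma^k+Rd^k,\,v-u^k-d^k\rangle\ge0\quad\text{for all feasible }v. \tag{16}$$

The choice $v=u^k$ gives $\|d^k\|^2\le LG_k$. The choice $v=u^*$ gives

$$\langle\gamma^k,u^k-u^*\rangle\le G_k+L\|d^k\|\,\|u^k-u^*\| .$$

Moreover, (9) and (15) imply $\|u^k-u^*\|\le C(\|d^k\|+e_k)$. Since $\nabla J$ is Lipschitz continuous,

$$J(u^k)-J^*\le\langle\nabla J(u^k),u^k-u^*\rangle+C\|u^k-u^*\|^2\le C(G_k+e_k^2). \tag{17}$$

For small $\eta$, the same Lipschitz property and Young's inequality give

$$\begin{aligned}J(u^{k+1})&\le J(u^k)-\eta G_k+C\eta e_k\|d^k\|+C\eta^2\|d^k\|^2\\&\le J(u^k)-\tfrac\eta2G_k+C\eta e_k^2 .\end{aligned} \tag{18}$$

Finally, (A4) and (A2) show that $e_{k+1}\le\frac12e_k+C\eta\|d^k\|$, and hence

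$$e_{k+1}^2\le\tfrac12e_k^2+C\eta^2G_k . \tag{19}$$

Let $W_k:=J(u^k)-J^*+e_k^2$. For a sufficiently small $\bar\eta$, (17)–(19) combine to

$$W_{k+1}\le W_k-\tfrac\eta4(G_k+e_k^2)\le(1-c\eta)W_k .$$

The bounds on the data and (A4) give $W_1\le CN$. Together with (8), this proves (14). ∎

An excess cost of $\delta$ per agent is therefore reached after $O(\log(1/\delta))$ communication steps, whatever the size of the network.

### D. Lower Bounds Above the Critical Horizon

In the following, a *distributed algorithm* is any procedure with synchronous neighbor-to-neighbor communication steps at whose end each agent outputs a feasible $u_i$. An agent initially knows $N$, $T$, its own data, the couplings on its edges, and an arbitrarily assigned unique identifier in $\{1,\dots,N\}$. Message size and local computation are unrestricted, and randomization is allowed.

*Theorem 3:* Let Assumption 1 hold, and suppose that an instance of $\mathcal F_\sigma$ with horizon $T$ has two optimal controls. Then there are $\delta,c>0$ and a set of instances of $\mathcal F_\sigma$, consisting of linked copies of the given one and having bounded degree, for which the following holds.

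1. Given the additional links as a rational matrix, it is NP-hard to compute $J^*$ up to an error $\delta N$.
2. For infinitely many $N$, every distributed algorithm with at most $c\log N$ communication steps has expected cost at least $J^*+\delta N$ on one of these instances with $N$ agents.

*Proof:* The OCP is first reduced to the maximization of a quadratic form.

*Step 1: Weakly linked copies.* Let $J_0$, $J_0^*$, $N_0$, and $S_0$ refer to the given instance. Its state trajectories have $L_2$-norm at most some $M$. The set $\mathcal M\subset L_2$ of optimal state trajectories is compact by (A3). It has at least two elements, because an extremal is determined by its terminal state.

For a symmetric $Q\in\mathbb R^{\nu\times\nu}$ with $\|Q\|_\infty\le1$, define

$$\Theta(Q):=\max_{m_1,\dots,m_\nu\in\mathcal M}\ \sum_{a,b}Q_{ab}\langle m_a,m_b\rangle . \tag{20}$$

For $w>0$, consider $\nu$ copies of the instance with the total cost

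$$J_Q:=\sum_aJ_0(u^{(a)})-w\sum_{a,b}Q_{ab}\langle x^{(a)},x^{(b)}\rangle . \tag{21}$$

This network has $N=\nu N_0$ agents and the link matrix $I\otimes S_0-2wQ\otimes I$. It belongs to $\mathcal F_\sigma$ if $2w<\sigma-\|S_0\|_\infty$.

For every $\zeta>0$, there is such a rational $w$, independent of $\nu$ and $Q$, for which

$$-\zeta w\nu\ \le\ J_Q^*-\nu J_0^*+w\,\Theta(Q)\ \le\ 0 . \tag{22}$$

The upper bound follows by choosing optimal controls whose trajectories attain (20).

For the lower bound, take any feasible controls, and let $\epsilon_a\le2M$ be the distance from $x^{(a)}$ to $\mathcal M$. Replacing each $x^{(a)}$ by a nearest point of $\mathcal M$ changes the quadratic form by at most $2M\sum_a\epsilon_a$. Therefore,

$$J_Q-\nu J_0^*+w\,\Theta(Q)\ge\sum_a\big(J_0(u^{(a)})-J_0^*-2Mw\epsilon_a\big).$$

A summand with $\epsilon_a\le\zeta/(2M)$ is at least $-\zeta w$. By (A3), there is a $\beta>0$ such that $\epsilon_a>\zeta/(2M)$ implies $J_0(u^{(a)})-J_0^*\ge\beta$. The remaining summands are thus nonnegative if $w\le\beta/(4M^2)$. This proves (22).

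*Step 2: NP-hardness.* Lemma 2 in Appendix B provides $\theta_1>\theta_2$ such that it is NP-hard to distinguish $\Theta(Q)\ge\theta_1\nu$ from $\Theta(Q)\le\theta_2\nu$, for matrices with boundedly many nonzero entries per row. Apply (22) with $\zeta=(\theta_1-\theta_2)/2$. The two cases give

$$J_Q^*/\nu\le J_0^*-w\theta_1\qquad\text{and}\qquad J_Q^*/\nu\ge J_0^*-w\theta_1+\zeta w,$$

respectively. For $\delta\le\zeta w/(3N_0)$, an estimate of $J_Q^*$ with error $\delta N$ separates them by comparison with a fixed rational multiple of $\nu$.

*Step 3: Communication.* By [17], there are infinitely many 6-regular graphs $\Gamma$ with girth at least $\frac23\log_5|\Gamma|$ whose adjacency eigenvalues are all at least $-2\sqrt5$. Let $\Gamma_1$ consist of two disjoint copies of $\Gamma$, and let $\Gamma_2$ be the bipartite double cover of $\Gamma$. Both graphs are 6-regular, have $2|\Gamma|$ vertices, and satisfy the same girth bound.

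Place two copies of the instance at each vertex $v$, so that $\nu=4|\Gamma|$. Let $F_v$ be the difference of the two corresponding variables in (20). The form

$$-\tfrac16\sum_{\text{edges }\{v,v'\}}\langle F_v,F_{v'}\rangle$$

on $\Gamma_1$ and $\Gamma_2$ defines matrices $Q_1$ and $Q_2$ with absolute row sums one.

Let $D>0$ be the diameter of $\mathcal M$. The eigenvalue bound gives $\Theta(Q_1)\le\sqrt5D^2\nu/12$. Assigning opposite vectors of length $D$ to the two sides of $\Gamma_2$ gives $\Theta(Q_2)=3D^2\nu/12$. With $\zeta=(3-\sqrt5)D^2/24$, (22) implies

$$J_{Q_1}^*\ge J_{Q_2}^*+\zeta w\nu . \tag{23}$$

Assign the identifiers uniformly at random. The cost (21) is a sum of vertex and edge terms, each of which depends only on the controls chosen at one vertex or at two adjacent vertices. After $k$ communication steps, these controls depend only on the data within distance $k+1$.

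If the girth exceeds $2k+6$, the neighborhoods involved are the same trees in $\Gamma_1$ and $\Gamma_2$, and their identifiers have the same distribution. The expected cost of the algorithm is then equal on the two instances. It is at least $J_{Q_1}^*$, so by (23) the expected excess cost on the second instance is at least $(\zeta w/N_0)N$. Some fixed assignment of identifiers attains this bound. ∎

No nondegeneracy is needed in Theorem 3. For example, symmetries may produce a continuum of optimal controls.

### E. The Threshold and Its Relation to Stability

Theorems 2 and 3 combine to the main result.

*Corollary 1:* Let Assumption 1 hold, and consider instances with horizons $T\le\bar T<\infty$.

1. If $\bar T<T_c$, then (14) holds on $\mathcal F$ and on $\mathcal F_\sigma$ for all sufficiently small $\sigma>0$.
2. If $\bar T>T_c$, then both lower bounds of Theorem 3 hold on $\mathcal F_\sigma$ for every $\sigma>0$.
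3. For all but countably many $\sigma>0$, the class $\mathcal F_\sigma$ itself satisfies (14) if $\bar T<T^*(\sigma)$ and both lower bounds if $\bar T>T^*(\sigma)$.

*Proof:* If $\bar T>T^*(\sigma)$, some instance with $T\le\bar T$ has two optimal controls, and Theorem 3 applies. This covers 2), since $T^*(\sigma)\le T_c$. If $\bar T<T_c$, then $\bar T<T^*(\sigma')$ for some $\sigma'>0$, and Theorem 2 applies to every $\sigma<\sigma'$. Finally, the monotone function $T^*$ is continuous at all but countably many $\sigma$. At such a point, $\bar T<T^*(\sigma)$ implies $\bar T<T^*(\sigma')$ for some $\sigma'>\sigma$. ∎

*Remark 1:* The lower bounds concern $\mathcal F_\sigma$, with links of both signs, and are not claimed for $\mathcal F$ alone. Some enlargement is necessary, since uncoupled agents need no communication at any horizon. If the running costs in $\mathcal F$ are uniformly strongly convex, they remain so for small $\sigma$.

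The tradeoff with stability raised in [1] can now be made precise for systems whose operating region has a hole, such as oscillators on an annulus. Consider the MPC scheme that applies an optimal control for the horizon $T$ during each sampling interval of length $\Delta t\le T$.

*Corollary 2:* Let Assumption 1 hold. Suppose that $\mathcal X^N$ is forward invariant under all feasible controls for some network in $\mathcal F$, and that $\mathcal X$ contains a closed curve that is not contractible in $\mathcal X$. If the sampled MPC loop of this network has an asymptotically stable equilibrium in $\mathcal X^N$ that attracts all of $\mathcal X^N$, then $T\ge T_c$. Moreover, the lower bounds of Theorem 3 hold at this horizon for every $\sigma>0$.

*Proof:* The argument is the familiar topological obstruction [18]. Suppose that the optimal control for the horizon $T$ is unique for every $x_0\in\mathcal X^N$. As in Lemma 1, $\xi^*(\cdot,T)$ is continuous, so the closed-loop trajectories depend continuously on $x_0$.

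Let $x_{1,0}$ run through the given curve while the other initial states are fixed. By stability, attractivity, and compactness, this loop lies in a ball inside $\mathcal X^N$ at some sampling instant. The closed-loop trajectories then contract the curve in $\mathcal X$, which is a contradiction. Hence some instance with horizon $T$ has two optimal controls. ∎

*Remark 2:* Corollary 2 holds for every choice of costs of the form (2), (3), so tuning cannot remove the conflict. It concerns the approximate global solution of the OCP, and does not exclude stabilization by suboptimal controls.

## IV. Evaluation

The critical horizon is determined analytically for two families of scalar agents with $R_i=1$, $u_{i,\rm ref}=0$, and $V_i=0$.

### A. Dependence on the Network Topology

Consider

$$\dot x_i=u_i+\kappa\sum_{j\in\mathcal N_i}x_j,\qquad|u_i|\le1,\qquad l_{ii}=q\cos x_i,\qquad l_{ij}=0, \tag{24}$$

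with $\kappa\ge0$ and $q>0$. Take any set of graphs whose adjacency matrices $A$ have spectral norms with a finite supremum $\rho$. Their degrees are at most $\rho^2$. Set $a:=\kappa\rho$ and

$$\vartheta(a,q):=\int_0^\infty\frac{\mathrm dP}{q+2aP+P^2}.$$

Let $\mathcal X$ be an interval so large that $x_0=0$ is admissible on all these graphs for some common horizon beyond $\vartheta(a,q)$. Then

$$T^*(\sigma)=\vartheta(a,q+\sigma),\qquad T_c=\vartheta(a,q). \tag{25}$$

For $T<\vartheta(a,q+\sigma)$, the solution of $P'=q+\sigma+2aP+P^2$, $P(0)=0$, is finite on $[0,T]$. Let $\dot y=\kappa Ay+v$ and $y(0)=0$. Differentiating $P(T-t)|y|^2$ shows that the second derivative of $J$ in a direction $v\ne0$ is at least

$$\|v\|^2-(q+\sigma)\|y\|^2\ge\|v-P(T-\cdot)y\|^2>0 .$$

The optimal control is therefore unique.

Now let $T$ slightly exceed $\vartheta(a,q+\sigma)$. Choose a graph, with $a'$ the largest eigenvalue of $\kappa A$, and choose $s\in(0,\sigma)$ such that $\vartheta(a',q+s)<T$. Then $\vartheta(a',q')=T$ for some $q'\in(0,q+s)$. Consider

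$$\dot y=a'y+v,\qquad\dot v=-a'v-q'y,\qquad y(T)=1,\quad v(T)=0 . \tag{26}$$

In reverse time, $v/y$ solves the corresponding Riccati equation, which escapes after the time $T$. Thus $y(0)=0$, and integrating $\frac{\mathrm d}{\mathrm dt}(yv)$ gives $\|v\|^2=q'\|y\|^2$.

For $S=-sI$ and $x_0=0$, the control $u=0$ is an extremal. Its second variation along $v$ times the leading unit eigenvector of $A$ equals $(q'-q-s)\|y\|^2<0$. Lemma 1 implies $T\ge T^*(\sigma)$, which proves (25).

For $a>\sqrt q$, formula (25) reads

$$T_c=\frac{\operatorname{arcosh}(a/\sqrt q)}{\sqrt{a^2-q}}\sim\frac{\ln a}{a}\qquad(a\to\infty).$$

For this family, it gives an exact law for the dependence on the adjacency matrix, which [1] explores numerically for Duffing oscillators.

Here even the *undamped* scheme of [1], applied to (24) without cutoff, converges for every $T<T_c$. Choose $\theta>1$ with $\theta T<T_c$. The solution of (26) for $(a,q)$ and the horizon $T_c$ is positive on $(0,T_c)$. Shifting and rescaling time gives positive functions $\alpha,\beta$ on $[0,T]$ with

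$$\dot\alpha=\theta(a\alpha+\beta),\qquad\dot\beta=-\theta(a\beta+q\alpha).$$

Suppose that the stacked state and adjoint errors entering a sweep are bounded pointwise by $M\alpha$ and $M\beta$. The new errors are then bounded by

$$M\int_0^t(a\alpha+\beta)\,\mathrm d\tau\le\frac{M\alpha(t)}\theta,\qquad M\int_t^T(a\beta+q\alpha)\,\mathrm d\tau\le\frac{M\beta(t)}\theta .$$

Each outer iteration thus gains the factor $1/\theta$, for any number of inner iterations.

### B. Nonconvex Problems Below the Critical Horizon

In the first example, $T_c$ coincides with the loss of convexity. This is not so in general. Let $\mathcal F$ consist of the single agent

$$\dot x=-x^3+u,\qquad|u|\le8,\qquad l_{ii}=\tfrac12x^2,$$

on the invariant region $\mathcal X=(-2,2)$. For $x_0=0$ and a constant control $u\equiv b\ge0$, the average cost $J/T$ tends to $\frac12(b^2+b^{2/3})$ as $T\to\infty$. This limit is not convex in $b$, so $J$ is nonconvex for all large $T$.

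Nevertheless, $T^*(1)=T_c=\infty$. For a network in $\mathcal F_1$, eliminating the controls gives

$$J=\sum_i\big[\tfrac14x_i^4\big]_0^T+\tfrac12\int_0^T|\dot x|^2+\sum_ix_i^6+x^\top(I+S)x\ \mathrm dt ,$$

which is strictly convex and coercive in the path $x$. It suffices to show that its unique minimizer respects the control bounds. The minimizer satisfies

$$\ddot x_i=3x_i^5+x_i+(Sx)_i,\qquad\dot x_i(T)=-x_i(T)^3 .$$

These equations exclude a positive maximum of $|x_i(t)|$ over $(i,t)$ at any $t>0$, so $|x_i|<2$ throughout. Wherever $z_i:=u_i+x_i\ge6$, one has $u_i\ge4$ and

$$\dot z_i=(3x_i^2+1)u_i+x_i+(Sx)_i-x_i^3\ge12x_i^2-x_i^3+x_i+2>0 .$$

Since $z_i(T)=x_i(T)<2$, it follows that $z_i<6$, and hence $u_i<8$. By symmetry, $u_i>-8$.

Theorem 2 therefore gives global linear convergence on $\mathcal F_\sigma$ for all $\sigma<1$ and every finite $\bar T$, although the cost is not convex in the controls.

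## V. Conclusion

For input-affine networks with uniformly bounded data, and with weak quadratic cost couplings admitted, the loss of uniqueness of the optimal control marks an exact threshold in the prediction horizon. Below it, a sensitivity-based iteration with damped controls finds the global optimum at a rate independent of the network size. Above it, approximating the optimal cost per agent is NP-hard, and no bounded number of communication steps suffices.

The behavior at the threshold itself is left open. The constants in (14) are not optimized and may deteriorate as the threshold is approached. Further questions concern state constraints, couplings in the controls, and links that enter the dynamics instead of the costs.

## Appendix A: Uniform Bounds

The following facts hold under Assumption 1 for $T\le\bar T$. The constants do not depend on the network.

**(A1) Pointwise estimates.** A block matrix whose block norms have bounded row and column sums has bounded spectral norm. By Assumption 1, this applies to the Jacobian of the dynamics and to the Hessians of the costs. Gronwall's inequality in the norm $\max_i|\lambda_i|$ gives $|\lambda_i[u](t)|\le C$. For any $\lambda$ obeying this bound, $\partial_{xx}H$ and $\partial_{xu}H$ have bounded block row and column sums as well.

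Consequently, each $\Phi\in\{\partial_\lambda H,\ \partial_xH,\ B^\top\lambda,\ h\}$ satisfies

$$|\Phi(x',u',\lambda')-\Phi(x,u,\lambda)|\le C(|x'-x|+|u'-u|+|\lambda'-\lambda|)$$

for such $\lambda$, arbitrary $x,x',\lambda'$, and $u,u'$ in the box. No bound on $\lambda'$ is needed, because $\Phi$ is globally Lipschitz in the adjoint state, which can be changed first.

**(A2) Dependence on the data.** By (A1) and Gronwall's inequality, the map $(u,x_0)\mapsto(x[u],\lambda[u])$ is Lipschitz from $L_2\times\mathbb R^{nN}$ into the supremum norm, with constant $C$. Hence $\nabla J$ is Lipschitz in $(u,x_0)$. The map $u\mapsto B(x[u])^\top\lambda[u]$ has the Lipschitz constant $C\sqrt T$ in $L_2$. If $C\sqrt T<1/L$, then $J$ is strongly convex, and (7) shows that every extremal is optimal.

**(A3) Compactness.** Fix a network and $(x_0,T)$. Every sequence of feasible controls has a subsequence that converges weakly and whose states converge uniformly, by the Arzelà–Ascoli theorem. Since (1) is affine in $u$, the limits form a feasible pair. Since (3) is convex in $u$, its cost does not exceed the lower limit of the costs.

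Thus optimal controls exist, and the states of every minimizing sequence have a subsequence converging to an optimal trajectory. The set of states reachable during $[0,T]$ is compact. For an admissible pair, it therefore has positive distance from the boundary of $\mathcal X^N$. By (A2) and the boundedness of the dynamics, the admissible pairs form an open set.

**(A4) Contraction of one sweep.** This is the weighted-norm argument of waveform relaxation [19]. For $j\in\{k,k+1\}$, set $y^j:=x^j-x[u^{k+1}]$ and $z^j:=\lambda^j-\lambda[u^{k+1}]$.

The pair $(x[u^{k+1}],\lambda[u^{k+1}])$ solves Steps 1 and 2 of Algorithm 1 for the control $u^{k+1}$ when it is inserted as both the old and the new iterate. Subtracting and estimating as in (A1) gives

$$|\dot y^{k+1}|\le C(|y^{k+1}|+|y^k|),\qquad|\dot z^{k+1}|\le C(|z^{k+1}|+|z^k|+|y^{k+1}|+|y^k|),$$

with $y^{k+1}(0)=0$ and $|z^{k+1}(T)|\le C|y^{k+1}(T)|$. By Gronwall's inequality,

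$$|y^{k+1}(t)|\le C_2\int_0^t|y^k|\,\mathrm d\tau,\qquad|z^{k+1}(t)|\le C_2\int_t^T|z^k|\,\mathrm d\tau+C_2\sup_{[0,T]}|y^k| .$$

With $\omega:=4C_2$, define

$$\|(y,z)\|_*:=\omega e^{\omega\bar T}\sup_te^{-\omega t}|y(t)|+\sup_te^{-\omega(T-t)}|z(t)| .$$

This norm is uniformly equivalent to the supremum norm, and the preceding estimates yield

$$\|(y^{k+1},z^{k+1})\|_*\le\tfrac12\|(y^k,z^k)\|_* ,\qquad k\ge0 .$$

## Appendix B: Quadratic Forms on Compact Sets

For spheres, hardness results for problems of the type (20) can be found in [12], [20]. Theorem 3 needs a version for an arbitrary compact set.

*Lemma 2:* Let $\mathcal M$ be a compact subset of a real Hilbert space with at least two points. There are $\theta_1>\theta_2$ such that it is NP-hard to distinguish $\Theta(Q)\ge\theta_1\nu$ from $\Theta(Q)\le\theta_2\nu$. This holds for rational symmetric $\nu\times\nu$ matrices with $\|Q\|_\infty\le1$ and a bounded number of nonzero entries per row.

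*Proof:* The reduction is from Label Cover, for which [21]–[23] give the following statement. For every $\varepsilon>0$, there are a finite alphabet $\Sigma$ and fixed left and right degrees such that the following problem is NP-hard. The input is a biregular bipartite graph with these degrees and edge set $E$, together with maps $\pi_e:\Sigma\to\Sigma$. A labeling $\ell$ satisfies the edge $e=(v,v')$ if $\pi_e(\ell(v))=\ell(v')$. The task is to decide whether some labeling satisfies all edges or every labeling satisfies at most $\varepsilon|E|$ edges.

Let $K:=\mathcal M-\mathcal M$ and $D:=\max_{y\in K}\|y\|>0$. By compactness, there is an orthogonal projection $\Pi$ of finite rank $r$ with $\|y-\Pi y\|^2\le D^2/2$ on $K$. Choose $\varepsilon:=1/(32r^2)$.

For each vertex $v$ and each $z\in\{\pm1\}^\Sigma$, introduce two variables in $\mathcal M$, and let $F_v(z)\in K$ be their difference. With $z$ uniformly distributed, write $\hat F(\ell):=\mathbb E[z_\ell F(z)]$ and define

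$$\phi_\pi(F,G):=\sum_{\ell\in\Sigma}\|\hat F(\ell)\|^2-\sum_{j\in\Sigma}\Big\|\hat G(j)-\sum_{\ell:\,\pi(\ell)=j}\hat F(\ell)\Big\|^2 .$$

Bessel's inequality gives $\phi_\pi\le\mathbb E\|F\|^2\le D^2$.

The sum $\Phi:=\sum_{e=(v,v')}\phi_{\pi_e}(F_v,F_{v'})$ is a quadratic form as in (20), with rational coefficients and boundedly many nonzero entries per row. Division by a fixed integer ensures $\|Q\|_\infty\le1$, and $\nu$ is a fixed multiple of $|E|$. It therefore suffices to establish a constant gap for $\max\Phi/|E|$.

If a labeling $\ell$ satisfies all edges, take $y\in K$ with $\|y\|=D$ and set $F_v(z):=z_{\ell(v)}y$. This is possible because $K=-K$, and it gives $\Phi=D^2|E|$.

For the other case, first suppose that $\phi_\pi(F,G)=D^2$. Equality in Bessel's inequality forces $F(z)=\sum_\ell z_\ell\hat F(\ell)$ and $\|F(z)\|=D$ for all $z$. Expanding $\|F(z)\|^2$ shows that the vectors $\hat F(\ell)$ are pairwise orthogonal. Since any orthonormal system $(e_\ell)$ satisfies $\sum_\ell\|\Pi e_\ell\|^2\le r$, it follows that

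$$\tfrac12D^2\le\mathbb E\|\Pi F\|^2=\sum_\ell\|\Pi\hat F(\ell)\|^2\le r\max_\ell\|\hat F(\ell)\|^2 .$$

The second sum in $\phi_\pi$ vanishes, so orthogonality also gives $\|\hat G(\pi(\ell))\|\ge\|\hat F(\ell)\|$ for every $\ell$.

Define the list

$$\mathcal L(F):=\{\ell:\|\hat F(\ell)\|^2>D^2/(4r)\},$$

which has at most $4r$ elements. Call $(F,G)$ *consistent* if $\pi(\mathcal L(F))\cap\mathcal L(G)\ne\emptyset$. The preceding paragraph shows that $\phi_\pi=D^2$ implies consistency. The inconsistent pairs form a compact set, and there are finitely many maps $\pi$. Hence there is a $\beta>0$, depending only on $K$ and $\Sigma$, such that $\phi_\pi\le D^2-\beta$ on all inconsistent pairs.

Suppose that more than half of the edges are consistent. Label each vertex independently with a uniformly random element of its list, or arbitrarily if the list is empty. The expected number of satisfied edges then exceeds $|E|/(32r^2)=\varepsilon|E|$.

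If no labeling satisfies more than $\varepsilon|E|$ edges, at least half of the edges must therefore be inconsistent, for every choice of the variables. In that case $\Phi\le(D^2-\beta/2)|E|$, which is the required gap. ∎
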